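# SHARP GENERALIZATION BOUNDS FOR LOCAL AND UNBALANCED OPTIMAL TRANSPORT WITH TARGETS TAKEN FROM THE SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies feature learning by local and unbalanced optimal transport (LUOP), where each training point is moved to other training points in an embedding space. The existing generalization bound is linear in the Rademacher complexity of the encoders, and its derivation treats the targets as independent copies of the data. We remove this assumption and determine the correct bound. If scalar encoders have complexity $r$ and the Kullback-Leibler (KL) term has weight $\lambda_1$, the worst-case uniform deviation has the exact order $\sqrt{r\min\{1+1/\lambda_1,\ln(1/r)\}}$. In particular, the linear bound fails when the targets come from the sample. Our upper bound covers vector-valued encoders and arbitrary prior weights, and it does not depend on the input dimension or the number of targets. For norm-bounded networks, we obtain the rate $n^{-1/2}$ for each fixed $\lambda_1>0$, and the same rate up to logarithms for all $\lambda_1\ge0$. We also extend the analysis to $k$ nearest neighbors.

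## 1 INTRODUCTION

Local relations among data points are a useful source of information for learning features. The LUOP model (Anonymous, n.d.) exploits them by transporting each encoded point $x_i$ to related points $y_{j|i}$. A KL term with weight $\lambda_1$ keeps the transport plan near a prior, and a reconstruction term prevents the encoder from collapsing. The targets $y_{j|i}$ are the training points in the class of $x_i$, or its $k$ nearest neighbors.

Theorem 1 of the LUOP paper bounds the gap between the empirical and expected losses by $4\sqrt2M_1R_1+2\sqrt2R_2$ plus a confidence term. Here $M_1$ is a Lipschitz constant of the cost, and $R_1$ and $R_2$ are the Rademacher complexities of the encoders and autoencoders. The proof replaces $y_{j|i}$ by an independent copy of $x_i$. However, one training point can be the target of many others, so the empirical loss is not a sum of independent terms. An encoder can also change the loss of many points by moving a few popular targets, and this freedom adds little to $R_1$.

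We analyze the loss with the targets that the model actually uses. Our contributions are the following.

- We prove a two-sided uniform bound for arbitrary prior weights and every $\lambda_1\geq0$, with no independence assumption on the targets (Theorem 1). It gives a rate of $n^{-1/2}$, up to logarithms, for norm-bounded networks.
- We extend the bound to $k$ nearest neighbors (Theorem 2). For the Student $t$ prior and fixed $\lambda_1>0$, the bound does not grow with $k$.
- We show that Theorem 1 is optimal up to an absolute constant, jointly in the Rademacher complexity and $\lambda_1$ (Theorem 3). Hence no bound of the original linear form holds in this setting.

## 2 RELATED WORK

Generalization bounds for losses that compare one point with many others have been developed in contrastive learning. Lei et al. (2023) obtain a logarithmic dependence on the number of negative examples. Further analyses are given by Hieu & Ledent (2026), Li et al. (2026) and Whiteley (2026). In this literature, the comparison points are drawn at random rather than selected by proximity. Maurer & Pontil (2019) treat nonlinear statistics in which each observation has influence $O(1/n)$, a condition that a popular target violates. When the targets are free anchors, the summands are independent, and the rate $\sqrt{k\ln k/n}$ is available for $k$-means (Cohen-Addad et al., 2025). We do not study that case.

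The leave-one-out error of a fixed local rule has a long history. Rogers & Wagner (1978) bound its mean squared deviation from the conditional risk. Exponential bounds with dimension-dependent constants are derived by Devroye & Wagner (1979) and Celisse & Mary-Huard (2018). Related estimators of data-dependent probabilities are studied by Maurer (2022) and Feldman et al. (2026). The closest precursor of our decoupling step is the work of Bax et al. (2019), who estimate the risk of a nearest-neighbor classifier by a signed combination of hold-out errors. However, these results do not give bounds in terms of the complexity of a class of encoders.

Our proofs borrow several other ideas. Deleting points with a negative probability is a form of the extrapolation of Good & Toulmin (1956). The representation of softmax weights by exponential clocks is classical. Our entropy estimate combines Talagrand's minoration for Rademacher processes (Ledoux & Talagrand, 1991) with a counting argument in the style of Schütt (1984). The route through the fat-shattering dimension follows Srebro et al. (2010) and Foster & Rakhlin (2019). Dyadic telescoping is used for stable algorithms by Bousquet et al. (2020).

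## 3 GENERALIZATION BOUNDS WITH TARGETS TAKEN FROM THE SAMPLE

### 3.1 PRELIMINARIES

Let $S=(x_1,\dots,x_n)$, $n\ge2$, be independent samples from a distribution $P$, and let $[n]=\{1,\dots,n\}$. Each sample is a vector in $\mathbb R^m$ and may carry a label. The encoder $f_\theta$ takes values in $\mathbb R^d$, and $\bar f_{\bar\theta}$ is the decoder. We take the parameter sets to be countable to avoid measurability questions. The letters $C$ and $c$ denote positive absolute constants whose values may change, and $\sigma$ denotes independent Rademacher signs. The LUOP paper uses

$$R_1=\frac1nE_{S,\sigma}\sup_\theta\sum_{t=1}^d\Big|\sum_{i=1}^n\sigma_{it}f_\theta(x_i)_t\Big|,\qquad R_2=\frac{\lambda_3}nE_{S,\sigma}\sup_{\theta,\bar\theta}\sum_{t=1}^m\Big|\sum_{i=1}^n\sigma_{it}(\bar f_{\bar\theta}f_\theta(x_i))_t\Big|,$$

where $\lambda_3$ is the weight of the reconstruction error. We also use the empirical complexity and a reweighted version of it:

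$$\hat R=\frac1nE_\sigma\sup_\theta\sum_{i,t}\sigma_{it}f_\theta(x_i)_t,\qquad \hat W=\sup_{\sum a_{it}^2\le nd}\ \frac1nE_\sigma\sup_\theta\sum_{i,t}a_{it}\sigma_{it}f_\theta(x_i)_t.\tag1$$

Let $R=E_S\hat R$. Then $R\le R_1$.

### 3.2 PROBLEM FORMULATION

Let $c_\theta(x,y)=\rho(f_\theta(x),f_\theta(y))^{\bar r}$ be the transport cost, and let $w(x,y)\ge0$ be a measurable prior weight that does not depend on $\theta$. For $D\subset[n]$ and $j\in D$, put $q_j^D=w(x,x_j)/\sum_{l\in D}w(x,x_l)$. The cost of transporting $x$ to the points indexed by $D$ is

$$g_\theta(x,D)=\min_p\Big\{\sum_{j\in D}p_jc_\theta(x,x_j)+\lambda_1\mathrm{KL}(p\|q^D)\Big\}=-\lambda_1\ln\sum_{j\in D}q_j^De^{-c_\theta(x,x_j)/\lambda_1},\tag2$$

where $p$ ranges over probability vectors. For $\lambda_1=0$ we take the limit, which is the smallest cost among the targets of positive weight. If all weights vanish, $x$ stays in place and $g_\theta(x,D)=0$.

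The supervised LUOP model uses the Student weight $(1+\rho(x,y)^{\bar r})^{-1}$ for points with the same label and the weight zero otherwise. Any other restriction of the transport range is expressed by further zeros of $w$. The empirical and expected losses are

$$\begin{aligned}\hat L_S(\theta,\bar\theta)&=\frac1n\sum_{i=1}^n\big[g_\theta(x_i,[n]\setminus\{i\})+\lambda_3\|x_i-\bar f_{\bar\theta}f_\theta(x_i)\|_2\big],\\ L_S(\theta,\bar\theta)&=\int\big[g_\theta(x,[n])+\lambda_3\|x-\bar f_{\bar\theta}f_\theta(x)\|_2\big]\,dP(x).\end{aligned}\tag3$$

Thus $L_S$ is the loss of a new point that is transported to the training set. As in the LUOP paper, no expectation is taken over the targets.

This convention is necessary. Consider two points of masses $1/n$ and $1-1/n$, each being the only admissible target of the other, at cost one. With $\lambda_3=0$, the empirical loss is one if both points are sampled and zero otherwise. It therefore concentrates around no deterministic number. Maurer (2022) gives a similar example for the missing mass.

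### 3.3 THEORETICAL ANALYSIS

We make two assumptions.

*A1: The data, $f_\theta$ and $\bar f_{\bar\theta}$ have Euclidean norm at most $M$.*

*A2: $0\le c_\theta\le B$, and $|c_\theta(x,y)-c_{\theta'}(x,y)|\le M_1\big(\|f_\theta(x)-f_{\theta'}(x)\|_2+\|f_\theta(y)-f_{\theta'}(y)\|_2\big)$.*

The assumptions of the LUOP paper imply these. Indeed, if $\bar r\geq 1$ and the distance is $\rho(x,y)=\varphi(x-y)$ with an $\ell$-Lipschitz $\varphi$, then A2 holds with $B=(2M\ell)^{\bar r}$ and $M_1=\bar r(2M\ell)^{\bar r-1}\ell$.

By A1, both $\hat R$ and $R_1$ are at most $M\sqrt d$. For $K\in[1,\infty]$ and $0<r\le M\sqrt d$, define

$$\Psi_K(r)=\sqrt{M\sqrt d\;r\,\ln\Big(e\min\Big\{Kd,\frac{M\sqrt d}{r}\Big\}\Big)},\qquad \mathcal C_K=\min\big\{\Psi_K(\hat R),\ \sqrt K\,\hat W,\ \ln^2(nd)\,\hat W\big\}.\tag4$$

We set $\Psi_K(0)=0$ and omit the entry $\sqrt K\hat W$ when $K=\infty$.

**Theorem 1.** *Assume A1 and A2. Let $w\geq0$ and $\lambda_1\ge0$ be arbitrary, and let $K=e^{B/\lambda_1}$, with $K=\infty$ if $\lambda_1=0$. With probability at least $1-\tau$, all $\theta$ and $\bar\theta$ satisfy*

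$$|\hat L_S(\theta,\bar\theta)-L_S(\theta,\bar\theta)|\le CM_1\mathcal C_K+2\sqrt2R_2+C(B+\lambda_3M)\sqrt{\frac{\ln(4/\tau)}n}.\tag5$$

*Moreover,*

$$E_S\sup_{\theta,\bar\theta}|\hat L_S-L_S|\le CM_1\Psi_K(R)+2\sqrt2R_2+\frac{C(B+\lambda_3M)}{\sqrt n},\tag6$$

*and $\Psi_K(R)\le\Psi_K(R_1)$.*

The proof is in Appendix A.3. The transport part of the bound does not depend on the input dimension, the number of targets, the class sizes or the ratios between prior weights. It stays finite as $\lambda_1\to0$. For $d=M=B=1$, we have

$$\Psi_K(r)=\sqrt{r\min\{1+1/\lambda_1,\ \ln(e/r)\}}.\tag7$$

The entries of (4) that contain $\hat W$ give faster rates for networks. Consider bias-free ReLU networks of depth $H$, with a bound on the Frobenius norm of each layer, and let $F$ be the product of these bounds. For each output coordinate, Theorem 1 of Golowich et al. (2018) states that

$$E_\sigma\sup_\theta\sum_i\sigma_if_\theta(x_i)_t\le(\sqrt{2H\ln2}+1)F\Big(\sum_i\|x_i\|_2^2\Big)^{1/2}.$$

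Apply this to the points $|a_{it}|x_i$, use positive homogeneity, and sum over $t$. This gives $\hat W\le(\sqrt{2H\ln2}+1)FMd/\sqrt n$. Thus the first term of (5) is $O(n^{-1/2})$ for fixed $\lambda_1>0$. It is also $O(n^{-1/2}\ln^2(nd))$ with a constant independent of $\lambda_1$.

### 3.4 EXTENSIONS TO NEAREST NEIGHBORS

Now let $1\le k\le n-1$, and replace $D$ in (2) by the indices of the $k$ points of $D$ that are nearest to $x$. Any measurable dissimilarity that does not depend on $\theta$ may be used, and ties are broken by index. Suppose that $1/\kappa\le w\le1$, where $\kappa=\infty$ is allowed. Define

$$k_*=\min\{k,\kappa e^{B/\lambda_1}\},\qquad\Lambda=1+\frac{k_*}{\sqrt k}\ln\frac{ek}{k_*}.\tag8$$

**Theorem 2.** *Assume A1 and A2. For the nearest-neighbor loss, with probability at least $1-\tau$, all $\theta$ and $\bar\theta$ satisfy*

$$|\hat L_S(\theta,\bar\theta)-L_S(\theta,\bar\theta)|\le C\Lambda M_1\mathcal C_{k_*}+2\sqrt2R_2+C(\Lambda B+\lambda_3M)\sqrt{\frac{\ln(4/\tau)}n}.\tag9$$

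The proof is in Appendix A.4. Since $\sqrt\beta\ln(e/\beta)\le2$ on $(0,1]$, we have $\Lambda\le3\sqrt{k_*}$. Student weights allow $\kappa=1+(2M\ell)^{\bar r}$. For these weights and fixed $\lambda_1>0$, the right side of (9) is therefore bounded uniformly in $k$, and $\Lambda\to1$ as $k\to\infty$.

## 4 LOWER BOUNDS

### 4.1 THE DEPENDENCE ON THE COMPLEXITY AND THE KL WEIGHT

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\lambda_1\ge0$, $\lambda_3=0$ and $2/n\le r\le c$. There exist a distribution on a Euclidean unit sphere, a radius $\varrho$, and a finite class of $\{0,1\}$-valued encoders with $R\le r$ and $R_1\le r+n^{-1/2}$, such that for each choice of the sign,*

$$E_S\sup_\theta\ \pm(L_S-\hat L_S)\ge c\sqrt{r\min\{1+1/\lambda_1,\ \ln(1/r)\}}.\tag{10}$$

*Here the cost is the squared distance, and $w$ is the Student weight restricted to $0<\|x-y\|_2\le\varrho$.*

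The proof is in Appendix A.5. Consider all problems with $[0,1]$-valued encoders, squared cost, $\lambda_3=0$ and $R\le r$. By (6), (7) and (10), their worst-case expected uniform deviation has exactly the order (7), for every $\lambda_1\ge0$ and $2/n\le r\le c$.

For $r=n^{-1/2}$, Theorem 3 gives $R_1\le2n^{-1/2}$ and a deviation of order at least $n^{-1/4}$ in both directions. Hence no bound of the form $CR_1+C\sqrt{\ln(1/\tau)/n}$ is valid for targets taken from the sample.

### 4.2 THE DEPENDENCE ON THE NUMBER OF NEIGHBORS

**Proposition 1.** *For every $k\geq1$ and $1\le\kappa<\infty$, there is an instance of Theorem 2 with one encoder, $n=2k$, $B=\lambda_1=1$ and $\lambda_3=0$, in which $\hat L_S-L_S\ge k_*/(9k)$ with probability at least $1/(2\sqrt k)$.*

The proof is in Appendix A.6. A single encoder has $\mathcal C_{k_*}=0$. Taking $\tau=1/(4\sqrt k)$ shows that any valid replacement for $\Lambda$ in the confidence term of (9) is at least $ck_*/\sqrt{k\ln(2k)}$. Thus the second term of $\Lambda$ is needed there, up to a factor $O(\ln^{3/2}(2k))$.

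## 5 CONCLUSIONS AND FURTHER WORK

We have proved generalization bounds for LUOP when the targets are training points. For general prior weights, the dependence on the Rademacher complexity and the KL weight is optimal up to a constant. We have not shown that the dependence on $d$, the factors multiplying $\hat W$, or the complexity term for nearest neighbors is optimal. Priors that are learned together with the encoder also remain to be analyzed.

## REFERENCES

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

Anonymous. Local and unbalanced optimal transport for feature learning with probabilistic guarantees. Manuscript, n.d.

E. Bax, L. Weng, and X. Tian. Speculate-correct error bounds for k-nearest neighbor classifiers. *Machine Learning*, 2019.

W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.*, 2014.

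O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

A. Celisse and T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier. *JMLR*, 2018.

V. Cohen-Addad, S. Lattanzi, and C. Schwiegelshohn. Almost optimal PAC learning for k-means. *STOC*, 2025.

L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*, 1979.

V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

I. J. Good and G. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

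N. M. Hieu and A. Ledent. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596, 2026.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Lei, T. Yang, Y. Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. *ICML*, 2023.

Y. Li, X. Wei, T. Yang, and Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. *COLT*, 2019.

F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. Preprint, 2015.

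W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 1978.

C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*, 1984.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

# A APPENDIX

## A.1 NOTATIONS AND KNOWN RESULTS

For $T\subset\mathbb R^N$, let $b(T)=E_\sigma\sup_{t\in T}\langle\sigma,t\rangle$. For a vector $u$ and an index set $J$, let $u(J)=\sum_{j\in J}u_j$. A subprobability vector is a nonnegative vector whose sum is at most one. Inequalities between vectors hold coordinatewise.

**Lemma 1** (Maurer, 2016). *If real functions $\psi_i$ and vector functions $\phi_i$ satisfy $|\psi_i(\theta)-\psi_i(\theta')|\le\|\phi_i(\theta)-\phi_i(\theta')\|_2$, then $E\sup_\theta\sum_i\sigma_i\psi_i(\theta)\le\sqrt2E\sup_\theta\sum_{i,j}\sigma_{ij}\phi_i(\theta)_j$.*

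**Lemma 2** (Dudley's bound; see Srebro et al., 2010). *Let $\mathcal N(\epsilon)$ be the covering number of $T\subset\mathbb R^N$ in the norm $\|\cdot\|_2/\sqrt N$. For every $\alpha\ge0$, we have $b(T)\le4\alpha N+12\sqrt N\int_\alpha^\infty\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon$.*

A set $I$ of coordinates is $\gamma$-shattered by $T$ if there are levels $y_j$ such that, for all signs $(\varepsilon_j)_{j\in I}$, some $t\in T$ has $\varepsilon_j(t_j-y_j)\ge\gamma$ on $I$.

**Lemma 3** (Alon et al., 1997). *Let $T\subset[0,\beta]^N$, $0<\eta\le\beta/2$ and $v\ge1$. If no set of more than $v$ coordinates is $\eta/4$-shattered, then $T$ is covered by at most $\exp(Cv\ln^2(2N\beta/\eta))$ sup-norm balls of radius $\eta$.*

**Lemma 4** (Ledoux & Talagrand, 1991, Chapter 4). *Let $b(T)\le b$ and $u>0$. There is a set $\mathcal S$ with $\ln|\mathcal S|\le Cb^2/u^2$ such that every $t\in T$ equals $s+t'+t''$ with $s\in\mathcal S$, $\|t'\|_1\le Cb$ and $\|t''\|_2\le u$.*

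Lemma 4 also follows from the theorem of Bednorz & Latała (2014). That theorem gives $T\subset T_1+T_2$, where the vectors of $T_1$ have $\ell_1$ norm at most $Cb$ and $T_2$ has Gaussian width at most $Cb$. One then applies Sudakov's inequality to $T_2$.

## A.2 A UNIFORM BOUND FOR REGULAR RULES

We begin with an entropy estimate that tolerates errors on coordinates of small mass. This tolerance produces the sharp dependence on $\lambda_1$.

**Lemma 5.** *Let $T\subset\mathbb R^N$ satisfy $b(T)\le b$ with $b>0$. Let $\nu$ be a subprobability vector, $\eta>0$ and $\zeta\ge0$. Then $T$ has a partition into $\mathcal N$ parts, where*

$$\ln\mathcal N\le\frac{Cb}\eta\ln\Big(e+\min\Big\{\frac{N\eta}b,\frac1\zeta\Big\}\Big),$$

*such that two vectors in one part differ by more than $\eta$ only on a set of coordinates of $\nu$-mass at most $\zeta$. For $\zeta=0$, this set is empty.*

*Proof.* Apply Lemma 4 with $u=\sqrt{b\eta}$, and fix a decomposition $t=s+t'+t''$ for each $t$. Let $z$ be the integer vector obtained by rounding $2(t-s)/\eta$ toward zero. If $z_j\ne0$, then $|t'_j+t''_j|\ge\eta/2$, so either $|t_j'|\ge|t_j''|$ or $|t_j''|\ge\max\{|t'_j|,\eta/4\}$. In both cases $|t'_j+t''_j|\le2|t'_j|+8|t''_j|^2/\eta$. Hence $\|z\|_1\le v:=C'b/\eta$ for an absolute constant $C'\geq1$.

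Let $H=\{j:\nu_j\ge\zeta/(2v)\}$, so that $|H|\le\min\{N,2v/\zeta\}$. Partition $T$ according to the pair $(s,z|_H)$. Two vectors in one part differ by less than $\eta$ wherever their integer vectors agree. The integer vectors disagree on at most $2v$ coordinates, all outside $H$. These coordinates have total mass at most $\zeta$, and there are none if $\zeta=0$. Finally, the number of possible vectors $z|_H$ is at most

$$\binom{2|H|+\lfloor v\rfloor}{\lfloor v\rfloor}\le\big(e(1+2|H|/v)\big)^v.$$

Multiplying by $|\mathcal S|\le e^{Cb/\eta}$ proves the lemma. ∎

A *rule* $h(x,D)$ is, for each $D\subset[n]$, a bounded measurable function of $x$ and $(x_j)_{j\in D}$. For real $p$, define

$$T_ph(x,D)=\sum_{D'\subset D}(1-p)^{|D'|}p^{|D\setminus D'|}h(x,D').$$

For $p\in[0,1]$, this is the expectation after deleting each point of $D$ independently with probability $p$. Expanding the products shows that, for all real parameters,

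$$T_pT_{p'}=T_{p''},\qquad\text{where }1-p''=(1-p)(1-p').\tag{11}$$

The operator $T_0$ is the identity. We also define

$$\Gamma(h)=\frac1n\sum_{i=1}^n\Big[h(x_i,[n]\setminus\{i\})-\int h(x,[n]\setminus\{i\})\,dP(x)\Big].$$

We call a family of rules $(h_\theta)$ *$(G,K)$-regular* if $|h_\theta|\le GB$ and the following holds. For each sample, $x$ and $D$, there is a subprobability vector $\mu$ on $D$ such that every pair $\theta,\theta'$ satisfies

$$|h_\theta(x,D)-h_{\theta'}(x,D)|\le G\sum_{j\in D}\pi_j|c_\theta(x,x_j)-c_{\theta'}(x,x_j)|\tag{12}$$

for some subprobability vector $\pi\le K\mu$. The vector $\pi$ may depend on the pair, but $\mu$ may not. For $K=\infty$, the constraint $\pi\le K\mu$ is omitted. We use two properties.

(P1) If $h^s$ is $(G_s,K)$-regular and $\sum_s|a_s|G_s<\infty$, then $\sum_sa_sh^s$ is $(\sum_s|a_s|G_s,K)$-regular. To see this, average the vectors $\pi$ and $\mu$ with weights proportional to $|a_s|G_s$.

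(P2) Suppose that $h_\theta(x,D)$ depends on $\theta$ only through the cost vector, by a smooth function $F$ on $[0,B]^D$ with $F(0)=0$. If $(|\partial_jF|/G)_j$ is everywhere a subprobability vector bounded by a fixed $K\mu$, then the family is $(G,K)$-regular. This follows by integrating the gradient along segments.

**Lemma 6.** *If $(h_\theta)$ is $(G,K)$-regular, then for every sample and every $A\subset[n]$,*

$$\mathfrak R_A:=E_\sigma\sup_\theta\sum_{i\in A}\sigma_ih_\theta(x_i,A^c)\le CGM_1\sqrt{n|A|}\;\mathcal C_K.$$

*Proof.* We may assume that $A$ is nonempty and that the encoders do not all agree on $S$. Then $\hat R,\hat W>0$. Let $T\subset\mathbb R^{nd}$ consist of the arrays $(f_\theta(x_l)_t)_{l,t}$, so that $b(T)=n\hat R$.

For $i\in A$, let $\mu_i$ be the vector attached to $(x_i,A^c)$. Put $\nu_i=(e_i+\mu_i)/2$, where $e_i$ is the unit mass at $i$. For a pair $\theta,\theta'$, write $\delta_l=\|f_\theta(x_l)-f_{\theta'}(x_l)\|_2$. By A2 and (12),

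$$|h_\theta(x_i,A^c)-h_{\theta'}(x_i,A^c)|\le2GM_1\sum_l\pi'_l\delta_l,\tag{13}$$

where $\pi'=(e_i+\pi)/2$ is a subprobability vector. If $K<\infty$, then $\pi'\le K\nu_i$. We treat the three entries of $\mathcal C_K$ in turn.

(a) Let $\nu=|A|^{-1}\sum_{i\in A}\nu_i$ and $0<\epsilon\le M$. Apply Lemma 5 to $T$, giving the coordinate $(l,t)$ the mass $\nu(\{l\})/d$ and taking

$$\eta=\epsilon/\sqrt d,\qquad\zeta=\epsilon^2/(4M^2Kd).$$

For two encoders in one part, the set $\mathcal B=\{l:\delta_l>\epsilon\}$ has $\nu(\mathcal B)\le d\zeta$, and it is empty if $K=\infty$. For finite $K$,

$$\sum_l\pi'_l\delta_l\le\epsilon+2M\pi'(\mathcal B)\le\epsilon+2M\sqrt{K\nu_i(\mathcal B)}.$$

In either case, the root mean square of the left side of (13) over $i\in A$ is at most $4GM_1\epsilon$. For arbitrary pairs it is at most $4GM_1M$. Lemma 2 therefore gives

$$\mathfrak R_A\le CGM_1\sqrt{|A|}\int_0^M\sqrt{\frac{n\hat R\sqrt d}\epsilon\ln\Big(e+\min\Big\{\frac{M\sqrt d}{\hat R},\frac{4KdM^2}{\epsilon^2}\Big\}\Big)}\,d\epsilon.$$

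Since $\int_0^M\sqrt{\ln(eM/\epsilon)/\epsilon}\,d\epsilon\le C\sqrt M$, this is at most $CGM_1\sqrt{n|A|}\,\Psi_K(\hat R)$.

(b) Let $K<\infty$. By the Cauchy-Schwarz inequality, $\sum_l\pi'_l\delta_l\le(K\sum_l\nu_{il}\delta_l^2)^{1/2}$. Lemma 1 gives

$$\mathfrak R_A\le2\sqrt{2K}\,GM_1\,E\sup_\theta\sum_{l,t}\xi_{lt}f_\theta(x_l)_t,\qquad\xi_{lt}=\sum_{i\in A}\sqrt{\nu_{il}}\,\sigma_{ilt}.$$

The variables $\xi_{lt}$ are independent and symmetric, and $E\|\xi\|_2^2\le d|A|$. Conditioning on their absolute values and using (1), we bound the last expectation by $n\hat W\,E\|\xi\|_2/\sqrt{nd}\le\sqrt{n|A|}\,\hat W$.

(c) Suppose that $I$ is $\gamma$-shattered by $T$. In (1), choose the weight $\sqrt{nd/|I|}$ on $I$ and zero elsewhere. This gives $n\hat W\ge\gamma\sqrt{nd|I|}$, so $|I|\le n\hat W^2/(d\gamma^2)$.

Taking a single coordinate shows that each coordinate of $T$ ranges over an interval of length at most $\beta=2\sqrt{n/d}\,\hat W$. In particular, $\max_l\delta_l\le2\sqrt n\,\hat W$ for all pairs. For $\hat W\le\epsilon\le2\sqrt n\,\hat W$, apply Lemma 3 to a translate of $T$, with $\eta=\epsilon/(2\sqrt d)$ and $v=64n\hat W^2/\epsilon^2$. We obtain at most $\exp(Cn\hat W^2\ln^2(nd)/\epsilon^2)$ parts, within each of which $\max_l\delta_l\le\epsilon$. By (13) and Lemma 2,

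$$\mathfrak R_A\le CGM_1\Big(|A|\hat W+\sqrt{n|A|}\,\hat W\ln(nd)\int_{\hat W}^{2\sqrt n\hat W}\frac{d\epsilon}\epsilon\Big)\le CGM_1\sqrt{n|A|}\,\ln^2(nd)\,\hat W.\quad∎$$

**Lemma 7.** *Suppose that $g_\theta=\sum_sT_{p_s}h^s_\theta$ is a finite sum, where $0<p_s<1$ and $(h^s_\theta)$ is $(G_s,K)$-regular. Put $\Lambda'=\sum_sG_s/\sqrt{p_s}$. With probability at least $1-\tau/2$,*

$$\sup_\theta|\Gamma(g_\theta)|\le C\Lambda'\Big(M_1\mathcal C_K+B\sqrt{\ln(4/\tau)/n}\Big).$$

*Proof.* Consider one term $T_ph_\theta$ with constant $G$. Let $A$ contain each index independently with probability $p$, and put

$$\Delta_A(h)=\sum_{i\in A}\Big[h(x_i,A^c)-\int h(x,A^c)\,dP(x)\Big].$$

We have $E_A[\mathbf 1\{i\in A\}h(x,A^c)]=p\,T_ph(x,[n]\setminus\{i\})$. Hence

$$\Gamma(T_ph)=\frac1{np}E_A\Delta_A(h).\tag{14}$$

Fix $A$ and a sign, and let $\Phi_A=\sup_\theta\pm\Delta_A(h_\theta)-2\mathfrak R_A$. Conditionally on the points indexed by $A^c$, the summands of $\Delta_A$ are independent. Symmetrization shows that the conditional mean of $\Phi_A$ is nonpositive. Changing one point indexed by $A$ changes $\Phi_A$ by at most $6GB$. The exponential form of McDiarmid's inequality gives

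$$Ee^{y\Phi_A}\le e^{y^2v_A^2/2}\quad\text{for all }y\ge0,\qquad v_A=3GB\sqrt{|A|}.\tag{15}$$

By (14), Lemma 6 and $E_A\sqrt{|A|}\le\sqrt{np}$,

$$\sup_\theta\pm\Gamma(T_ph_\theta)\le\frac{CGM_1\mathcal C_K}{\sqrt p}+\frac1{np}E_A\Phi_A.$$

By Hölder's inequality, a nonnegative linear combination of variables satisfying (15) also satisfies (15), with the same combination of their parameters. No independence is needed for this. Thus the sum over $s$ of the last terms has parameter at most $3B\Lambda'/\sqrt n$. It exceeds $3B\Lambda'\sqrt{2\ln(4/\tau)/n}$ with probability at most $\tau/4$. A union bound over the two signs completes the proof. ∎

## A.3 THE PROOF OF THEOREM 1

First let $\lambda_1>0$. Fix $x$ and regard $g(x,D)$ as a function of the costs $c_j\in[0,B]$. It vanishes when all costs are zero, and its gradient is

$$\pi^D_j=\frac{u_j\mathbf 1\{j\in D\}}{u(D)},\qquad u_j=w(x,x_j)e^{-c_j/\lambda_1}.$$

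We set $\pi^D=q^D=0$ if all weights in $D$ vanish. Note that $\pi^D\le Kq^D$.

Give each index with $u_j>0$ an independent exponential clock of rate $u_j$. Then $\pi_j^D$ is the probability that $j$ belongs to $D$ and rings first within $D$. For such an index $j\in D$, let $r_j$ be the number of indices of $D$ that ring before it. The index $j$ is first in a subset of $D$ exactly when $j$ is kept and these $r_j$ indices are deleted. Hence, for every real $p$,

$$(T_p\pi_j)(D)=(1-p)\,E\,p^{r_j}.$$

It follows that

$$|(T_{-1/2}\pi_j)(D)|\le\tfrac32E\,2^{-r_j}=3\,(T_{1/2}\pi_j)(D).$$

The vector $T_{1/2}\pi$ is a subprobability vector. It is bounded by $K\,T_{1/2}q$, and $T_{1/2}q$ is a subprobability vector that does not depend on the costs. By (P2), the family $h_\theta=T_{-1/2}g_\theta$ is $(3,K)$-regular. By (11), $g_\theta=T_{1/3}h_\theta$. Therefore Lemma 7 applies with $\Lambda'=3\sqrt3$.

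The functional $\Gamma$ integrates $g_\theta(x,[n]\setminus\{i\})$, whereas $L_S$ integrates $g_\theta(x,[n])$. To compare them, write

$$g(x,D)=\int_0^1\langle\pi^D(y\mathbf c),\mathbf c\rangle\,dy,$$

where $\mathbf c$ is the cost vector. The integrand is the expected cost of the first index of $D$ to ring, counted as zero if there is none. Deleting $i$ matters only if $i$ rings first, and then this cost changes by at most $B$. Thus

$$\frac1n\sum_{i=1}^n|g_\theta(x,[n])-g_\theta(x,[n]\setminus\{i\})|\le\frac Bn.\tag{16}$$

For $\lambda_1=0$, both (16) and $(3,\infty)$-regularity follow by taking limits. Indeed, $T_{-1/2}$ is a finite sum, and (12) with $K=\infty$ is a Lipschitz condition in the sup norm.

The reconstruction term is an average of independent variables in $[0,2\lambda_3M]$. Symmetrization, Lemma 1 and McDiarmid's inequality bound its two-sided uniform deviation by

$$2\sqrt2R_2+2\lambda_3M\sqrt{\ln(4/\tau)/(2n)}\tag{17}$$

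with probability at least $1-\tau/2$. Lemma 7, (16) and (17) prove (5).

The function $\Psi_K$ is increasing and concave on $[0,M\sqrt d]$. Integrating the tail bound (5), using $\mathcal C_K\le\Psi_K(\hat R)$ and applying Jensen's inequality proves (6). ∎

## A.4 THE PROOF OF THEOREM 2

Given $x$ and $D$, list the points of $D$ from nearest to farthest. Append infinitely many dummy entries of weight one and cost zero. For a nonempty finite set $J$ of ranks, let $g_J$ be the loss (2) computed from the entries with these ranks. We suppress $\theta$ in this notation. Since $k\le n-1$, the losses (3) use $g_{[k]}$ and involve no dummy entry.

For $\lambda_1>0$, the gradient of $g_J$ is $\pi^J_j=u_j\mathbf 1_J(j)/u(J)$, with $u$ as in Appendix A.3. Here $\kappa^{-1}e^{-B/\lambda_1}\le u_j\le1$. If $|J|\le k$, then $\pi^J$ is at most $k_*$ times the uniform distribution on $J$. Hence $g_J$ is $(1,k_*)$-regular. This also holds for $\lambda_1=0$, where $k_*=k$ and $g_J$ is 1-Lipschitz in the sup norm.

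For $|p|<1$, we have

$$T_pg_{[k]}=\sum_{|J|=k}(1-p)^kp^{\max J-k}g_J.\tag{18}$$

For $p\in[0,1)$, the coefficient is the probability that the first $k$ surviving entries have ranks $J$. Both sides are analytic for $|p|<1$, so the identity holds throughout this range.

Let $a=1/(4k+1)$ and $p_0=1/(4k+2)$. By (11), $T_{p_0}T_{-a}$ is the identity. Let $\omega_J$ be the coefficients of (18) at $p=-a$. There are $\binom{k+l-1}{l}$ sets $J$ with $\max J=k+l$. The negative binomial series gives

$$\sum_J\omega_J=1,\qquad\sum_J|\omega_J|=\Big(\frac{1+a}{1-a}\Big)^k\le\sqrt e,\qquad\sum_J|\omega_J|(\max J-k)\le\sqrt e\,\frac{ka}{1-a}=\frac{\sqrt e}4.\tag{19}$$

**The case $k\le2k_*$.** By (P1), $T_{-a}g_{[k]}$ is $(\sqrt e,k_*)$-regular. Lemma 7 applies to $g_{[k]}=T_{p_0}T_{-a}g_{[k]}$ with $\Lambda'=\sqrt{e(4k+2)}\le Ck_*/\sqrt k\le C\Lambda$.

**The case $k>2k_*$.** Now $\lambda_1>0$ and $u_j\in[1/k_*,1]$. We need a comparison between neighborhoods.

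**Lemma 8.** *Let $I$ be a nonempty finite set of ranks, and let $U\subset I$ and $J$ be random sets of ranks with a fixed joint law. Suppose that $\Pr(j\in U)=\vartheta\ge1/2$ for all $j\in I$, and that $|J|=k':=\vartheta|I|$. Suppose also that $E|J\triangle U|\le b$ and $E|u(U)-\vartheta u(I)|\le b$ for every $u\in[0,1]^I$. Then $Eg_J-g_I$ is $(5bk_*/k',k_*)$-regular.*

*Proof.* We may assume $b>0$. Put $\bar u=\vartheta u(I)\ge k'/k_*$. Then $E|\bar u-u(J)|\le2b$. For $j\in I$,

$$E\pi^J_j-\pi_j^I=\frac{E[\pi_j^J(\bar u-u(J))]+u_jE[\mathbf 1_J(j)-\mathbf 1_U(j)]}{\bar u}.$$

For $j\notin I$, we have $\pi_j^I=0$ and $E\pi^J_j\le(k_*/k')\Pr(j\in J\triangle U)$. Thus, for all $j$,

$$|E\pi_j^J-\pi_j^I|\le\frac{k_*}{k'}(\alpha_j+\gamma_j),\qquad\alpha_j=\mathbf 1_I(j)E\big[\pi^J_j|\bar u-u(J)|\big],\quad\gamma_j=\Pr(j\in J\triangle U).$$

We have $\sum_j\alpha_j\le2b$ and $\alpha_j\le2bk_*/k'\le4bk_*/|I|$. Hence $\alpha/(4b)$ is a subprobability vector bounded by $k_*$ times the uniform distribution on $I$. Also, $\gamma/b$ is a subprobability vector that does not depend on the costs. Apply (P2) with $\mu=\frac45\mathbf 1_I/|I|+\frac15\gamma/b$, discarding the dummy coordinates. ∎

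Let $s^*\ge0$ be the largest integer with $2^{s^*}\le\min\{k/2,(k/k_*)^2\}$. For $0\le s\le s^*$, define

$$k_s=k-2^s+1,\qquad1-p_s=(1-p_0)k_s/k.$$

Then $k_s>k/2$ and $p_s\ge2^s/(6k)$. By (11), we have the telescoping identity

$$g_{[k]}=T_{p_0}\big(T_{-a}g_{[k]}-g_{[k]}\big)+\sum_{s<s^*}T_{p_s}\big(g_{[k_s]}-T_{2^s/k_s}g_{[k_{s+1}]}\big)+T_{p_{s^*}}g_{[k_{s^*}]}.\tag{20}$$

We estimate the contribution of each part to $\Lambda'$.

(a) The first bracket equals $\sum_J\omega_J(g_J-g_{[k]})$. Apply Lemma 8 to each difference, with $U=I=[k]$ and $b=2(\max J-k)$. By (19) and (P1), the bracket is $(Ck_*/k,k_*)$-regular. Its contribution is at most $Ck_*/\sqrt k$.

(b) For the bracket with index $s$, delete each rank independently with probability $2^s/k_s$. Let $U$ be the survivors in $I=[k_s]$, and let $J$ be the first $k_{s+1}$ survivors overall. Then $\vartheta=k_{s+1}/k_s\ge1/2$. One of $U$ and $J$ contains the other, so $|J\triangle U|=\big||U|-E|U|\big|$. Both $|U|$ and $u(U)$ have variance at most $2^s$. Lemma 8 with $b=2^{s/2}$ shows that the bracket is $(10k_*2^{s/2}/k,k_*)$-regular. Its contribution is at most $Ck_*/\sqrt k$. There are $s^*\le2\log_2(k/k_*)$ such brackets.

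(c) The last rule is $(1,k_*)$-regular. By the maximality of $s^*$, its contribution is $p_{s^*}^{-1/2}\le C(1+k_*/\sqrt k)$.

Thus Lemma 7 applies with $\Lambda'\le C\Lambda$ in both cases.

It remains to replace (16). Deleting an index changes $g_{[k]}(x,[n])$ only if it is one of the $k$ nearest. Each change is at most $B$. If $k>2k_*$, it is at most $10Bk_*/k$, by Lemma 8 with $U=I=[k]$, $J=[k+1]\setminus\{j\}$ and $b=2$. In both cases, the average change over all indices is at most $10Bk_*/n\le10B\Lambda/\sqrt n$. Adding (17) proves (9). ∎

## A.5 THE PROOF OF THEOREM 3

**The construction.** Let $V=\lfloor rn/2\rfloor\ge rn/4$ and $s_0=\lfloor n/(2V)\rfloor\ge1/(2r)$. Since $r\le c$, we may assume that $s_0$ exceeds any given absolute constant. An integer $N_0\in[32,s_0]$ will be chosen below.

We build a graph with $V$ disjoint blocks. Each block has $100N_0^2$ *target* vertices, which share the mass $N_0/n$ equally. It also has one *query* vertex for each subset $Q$ of its targets, and these queries share the mass $s_0/n$ equally. The query $Q$ is adjacent to the target $t$ exactly when $t\in Q$. An isolated vertex carries the remaining mass.

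Let $\mathbf A$ be the adjacency matrix. For small $\epsilon>0$, the matrix $\mathbf I+\epsilon\mathbf A$ is the Gram matrix of a family of unit vectors, which we use as the data points. Adjacent vertices have squared distance $\varrho^2=2-2\epsilon$, and other distinct vertices have squared distance $2$. Hence the prior of a vertex is uniform on the sample points adjacent to it.

A parameter $\theta$ selects at most one target in each block. The encoder $f_\theta$ equals one on the unselected targets and zero elsewhere. Let $\emptyset$ denote the empty selection.

**The complexity.** The sums $\sum_i\sigma_if_\theta(x_i)$ and $\sum_i\sigma_if_\emptyset(x_i)$ differ by at most the sum, over the blocks, of the largest sample multiplicity of a target. In one block, the expected number of pairs of sample points that coincide at a target is at most $N_0^2/(2\cdot100N_0^2)=1/200$. The largest multiplicity is at most one plus the number of such pairs. Therefore $R\le2V/n\le r$ and $R_1\le r+n^{-1/2}$.

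**Reduction to one block.** Let $\phi_t=g_\emptyset-g_{\{t\}}$ and

$$Z_t=\sum_i\phi_t(x_i,[n]\setminus\{i\})-n\int\phi_t(x,[n])\,dP(x).$$

Since the blocks do not interact,

$$(L_S-\hat L_S)(\theta)=(L_S-\hat L_S)(\emptyset)+\frac1n\sum_{t\in\theta}Z_t.\tag{21}$$

The first term on the right has expectation at most $1/n$ in absolute value, by (16) and $E\Gamma(g_\emptyset)=0$.

Fix a block and a sign. Let $N$ and $s$ count the sample points that are targets and queries of this block. Consider the event $\mathcal G$ that the sampled targets are distinct and

$$|N-N_0|\le N_0/2,\qquad|s-s_0|\le s_0/2,\qquad\pm(s-s_0)\ge0.$$

An integer mean of a binomial variable is also a median. With Chebyshev's inequality, this gives $\Pr(\mathcal G)\ge\frac12-\frac18-\frac18-\frac1{200}\ge\frac15$.

Condition on the sampled targets and on which indices are queries of the block, in such a way that $\mathcal G$ holds. The queries $Q_1,\dots,Q_s$ are then independent uniform subsets.

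For a sampled target $t$, the function $\phi_t$ vanishes except at $t$ and at the queries containing $t$. The vertex $t$ contributes at most one to $|Z_t|$. At a query, $\phi_t$ depends only on the sampled targets, and

$$\phi_t(Q)=\mathbf 1\{t\in Q\}(1-\psi_t(Q)),\qquad0\le\psi_t(Q)\le\min\{1-1/N,\ \lambda_1\ln N\}.\tag{22}$$

Indeed, for $t\in Q$, the quantity $\psi_t(Q)$ is the loss (2) when one target of prior probability at least $1/N$ has cost zero and all other targets have cost one. The two upper bounds come from choosing $p$ in (2) to be the prior or the unit mass at $t$.

Put $Y_t=\sum_{i\le s}(\phi_t(Q_i)-E\phi_t)$. The queries contribute $Y_t+(s-s_0)E\phi_t$ to $Z_t$. Hence, on $\mathcal G$,

$$\pm Z_t\ge\pm Y_t-1.\tag{23}$$

**The gain in one block.** The variables $Y_t'=\sum_{i\le s}(\mathbf 1\{t\in Q_i\}-1/2)$ are independent centered binomial variables. For $s\ge7$ and $2\le N\le e^{s/3}$, the expected maximum of $N$ such variables is at least $c_1\sqrt{s\ln N}$, where $c_1>0$ is absolute. This is a standard estimate; see Orabona & Pál (2015). It applies on $\mathcal G$, where $16\le N\le3s$ and $s\ge16$. We now choose $N_0$.

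(a) Suppose that $\lambda_1\ln64\le c_1$. Let $N_0$ be the largest integer at most $s_0$ with $\lambda_1\ln(2N_0)\le c_1$. By (22), $Y'_t-Y_t$ is a centered sum of $s$ independent variables with values in $[0,c_1]$. Hoeffding's lemma gives $E\max_t\pm(Y'_t-Y_t)\le c_1\sqrt{s\ln N/2}$. Thus

$$E\max_t\pm Y_t\ge c_1(1-2^{-1/2})\sqrt{s\ln N}.$$

(b) Suppose that $\lambda_1\ln64>c_1$. Let $N_0=32$ and fix one sampled target. By (22), $\phi_t(Q)$ is zero with probability $1/2$ and at least $1/48$ otherwise. Hence $EY_t^2\ge cs$, while $EY_t^4\le3s^2$. Hölder's inequality gives

$$E(\pm Y_t)_+=\tfrac12E|Y_t|\ge\frac{(EY_t^2)^{3/2}}{2(EY_t^4)^{1/2}}\ge c\sqrt s.$$

In both cases,

$$E\max_t(\pm Y_t)_+\ge c\sqrt{s_0\ln N_0},\qquad\ln N_0\ge c\min\{1+1/\lambda_1,\ln(1/r)\}.$$

In each block, select the target that maximizes $\pm Z_t$ if this value is positive, and select nothing otherwise. By (21) and (23),

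$$E\sup_\theta\pm(L_S-\hat L_S)\ge-\frac1n+\frac V{5n}\big(c\sqrt{s_0\ln N_0}-1\big).$$

Since $s_0$ is large, the positive term absorbs the two negative terms. The inequalities $V/n\ge r/4$ and $s_0\ge1/(2r)$ then give (10). ∎

## A.6 THE PROOF OF PROPOSITION 1

Let $P$ be uniform on $\{0,1\}$ with the usual distance. Let $f(x)=x$, and let the cost be $(x-y)^2$. Put $w(x,y)=1$ for $x\ne y$ and $w(x,x)=1/\kappa$. Then $k_*=\min\{k,e\kappa\}$.

Each value is sampled exactly $k$ times with probability $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$. On this event, all $k$ neighbors of a new point have cost zero, so $L_S=0$. Each training point has $k-1$ neighbors of cost zero and one neighbor of cost one. The latter has prior probability

$$q=\frac\kappa{\kappa+k-1}\ge\frac12\min\Big\{1,\frac\kappa k\Big\}\ge\frac{k_*}{2ek}.$$

Therefore $\hat L_S=-\ln\big(1-q(1-e^{-1})\big)\ge q(1-e^{-1})\ge k_*/(9k)$. ∎
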